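# The Approximability of Budgeted Summarization with a Redundancy Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a summary that maximizes relevance minus $\lambda$ times redundancy can be approximated under a length budget. This objective is submodular, but it can decrease and become negative. We show that, under the Unique Games Conjecture, the best polynomial-time approximation factor is $(e/2+o(1))\ln\lambda/\lambda$ as $\lambda$ grows. The greedy algorithm achieves at most $1/(1+\lambda)$. For every fixed $\lambda$ we determine the best factor to within $27/32$, and we determine exactly what fraction of the relevance can be guaranteed when the penalty is charged in full. The results cover all quadratic submodular functions of bounded curvature. The exact threshold rests on a sharp Gaussian inequality, which we prove analytically.

## 1 Introduction

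An extractive summary should be relevant to its documents, should not repeat itself, and should fit in a given length. Maximal marginal relevance (Carbonell and Goldstein, 1998) and its global form (McDonald, 2007) balance the first two demands by subtracting a pairwise redundancy penalty from a relevance score.

Lin and Bilmes (2010) cast this task as budgeted submodular maximization. Their objective is a graph cut minus $\lambda$ times the similarity inside the summary, and they chose $\lambda=4$ on development data. Their worst-case guarantees, however, concern monotone functions. They reach the actual objective only under an assumption of independent random similarities, which makes it monotone on small sets. The later theory of non-monotone maximization mostly requires a nonnegative function, and nonnegativity fails for every $\lambda>0$.

In this paper we determine what can be guaranteed for this objective, with arbitrary similarities and sentence lengths. The answer is governed by an explicit function $\alpha(\kappa)$ of the curvature $\kappa=2+2\lambda$ (Section 3). We give two semidefinite rounding algorithms (Section 4) and show that $\alpha(\kappa)$ is the exact threshold for the relevance that can be retained (Section 4.1). It is also the best ordinary approximation factor for $\kappa\le2$, and asymptotically as $\kappa\to\infty$. For finite $\kappa>2$ our bounds on the ordinary factor still differ by up to $27/32$. Greedy selection falls short of the optimum by a factor that grows without bound (Section 5).

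## 2 Background on Submodularity and Gaussian Rounding

A function $f:2^V\to\mathbb R$ is *submodular* if the gain $f(S\cup\{i\})-f(S)$ is nonincreasing in $S\subseteq V\setminus\{i\}$. Suppose $f(\emptyset)=0$ and all singletons have positive value. The *curvature* of $f$ (Conforti and Cornuéjols, 1984) is
$$\max_i\Big(1-\frac{f(V)-f(V\setminus\{i\})}{f(\{i\})}\Big).$$
It is at most 1 exactly when $f$ is monotone. We allow it to be arbitrarily large.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\sigma(p)=\sqrt{p(1-p)}$. For standard normals $Z,Z'$ of correlation $\rho$, define
$$\Gamma_\rho(p,p')=\Pr[Z\le t,\ Z'\le t'],\qquad t=\Phi^{-1}(p),\quad t'=\Phi^{-1}(p').$$
We use three standard facts. First, for $|\rho|<1$ put $\nu=\sqrt{1-\rho^2}$, $z=(t'-\rho t)/\nu$ and $z'=(t-\rho t')/\nu$. Then
$$\partial_p\Gamma=\Phi(z),\qquad \partial_{p'}\Gamma=\Phi(z'),\qquad \partial_\rho\Gamma=\phi(t')\phi(z')/\nu. \tag{1}$$
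In particular, $\Gamma_\rho(p,p')\le pp'$ for $\rho\le0$. Second,
$$\Gamma_\rho(p,p)=2\int_0^p\Phi\big(k\Phi^{-1}(v)\big)\,dv,\qquad k=\sqrt{\tfrac{1-\rho}{1+\rho}}, \tag{2}$$
which is convex in $p$. Third, the Hermite expansion gives $\Gamma_\rho(p,p')=\sum_{j\ge0}\rho^je_j(p)e_j(p')$, where $e_0(p)=p$ and $\sum_je_j(p)^2=p$. Hence
$$|\Gamma_\rho(p,p')-pp'|\le|\rho|\,\sigma(p)\sigma(p'). \tag{3}$$

A *pair* will mean two $\{0,1\}$-valued random variables $X,X'$. We write $x,x'$ for their means, $y=\mathbb E[XX']$, and $\rho$ for their correlation, with $\rho=0$ if either is constant. Thus $y=xx'+\rho\,\sigma(x)\sigma(x')$.

## 3 Problem Setup

Each unit $i\in V$ has a cost $0<c_i\le B$ and a relevance score $a_i\ge0$. Distinct units have similarity $w_{ij}=w_{ji}\ge0$. For a vector such as $c$ we write $c(S)=\sum_{i\in S}c_i$. A set is *feasible* if $c(S)\le B$. For $\lambda>-1$ we maximize
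$$f(S)=\mathrm{rel}(S)-\lambda\,\mathrm{red}(S),\qquad \mathrm{rel}(S)=a(S)+\sum_{i\in S,\,j\notin S}w_{ij},\qquad \mathrm{red}(S)=\sum_{i,j\in S:\,i\ne j}w_{ij} \tag{4}$$
over feasible sets, and call the maximum $\mathrm{OPT}$. The objective of Lin and Bilmes is the case $a=0$, $\lambda\ge0$.

Put $\kappa=2+2\lambda$, $d_i=\sum_{j\ne i}w_{ij}$, $b_i=a_i+d_i$ and $W(S)=\mathrm{red}(S)/2$. Then
$$f(S)=b(S)-\kappa W(S).$$
Conversely, every quadratic submodular function $b(S)-\sum_{\{i,j\}\subseteq S}u_{ij}$ of curvature at most $\kappa$ has this form, with $w=u/\kappa$. Budgeted vertex coverage has $\kappa=1$, and budgeted maximum cut has $\kappa=2$.

For $0<q\le\frac12$ let $G_q(p)=\Gamma_{-q/(1-q)}(p,p)$. The threshold is defined by
$$\gamma(\beta)=\max_{0<q\le1/2}\frac{G_q(\beta q)}{2q},\qquad \alpha(\kappa)=\max_{0<\beta\le1}\big(\beta-\kappa\gamma(\beta)\big). \tag{5}$$
Since $0<\gamma(\beta)\le\beta^2/4$, both $\alpha(\kappa)$ and $m(\beta):=\beta-2\gamma(\beta)$ are positive. We write $\gamma$ and $m$ when $\beta$ is understood.

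## 4 Algorithms

The *depth-$D$ relaxation* assigns consistent distributions to all sets of at most $D+2$ selection indicators $X_i$. After conditioning on any values of at most $D$ indicators, the covariance matrix must be positive semidefinite and the expected cost must be within the budget. This is a semidefinite program of size $|V|^{O(D+1)}$.

We write $\tilde{\mathbb E}$, $x_i$, $y_{ij}$ and $\rho_{ij}$ for the current expectation, means, product moments and correlations, with $\rho_{ii}=1$. As usual, we treat semidefinite programming and Gaussian sampling as exact.

Algorithm 1 has parameters $\beta,\theta\in(0,1]$ and an accuracy $\eta$, where $1/\eta\ge4$ is an integer. It competes with the benchmark
$$h(S)=\theta\beta\,b(S)-\kappa\theta^2\big(\gamma\,d(S)+m\,W(S)\big). \tag{6}$$

**Algorithm 1** Scaled Gaussian rounding

1. Set $N=\eta^{-4}$ and $D=\eta^{-13}$. List all feasible sets of size at most $N$.
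2. For each feasible set $P$ of size $N$, starting from the original instance:
   - (a) Let $c^*=\min_{i\in P}c_i$. Forbid all units outside $P$ that cost more than $c^*$. Lower the costs in $P$ to $c^*$, and lower $B$ by the total amount removed.
   - (b) Maximize $\tilde{\mathbb E}h$ over the depth-$D$ relaxation.
   - (c) While some $j$ has $\sum_ic_i\sigma(x_i)^2\rho_{ij}^2>\eta^{12}B$, sample $X_j$ and condition on its value. Abandon $P$ if $D$ such steps are made.
   - (d) Let $U=\{i:\eta<x_i<1-\eta\}$. Draw jointly normal standard variables $Z_i$, with correlations $\rho_{ij}$ inside $U$ and independent otherwise.
   - (e) Select the units with $Z_i\le\Phi^{-1}(\beta x_i)$. Keep each independently with probability $(1-\eta)\theta$. List the resulting set if it fits the budget.
3. Return the listed set with the largest value of $f$.

The factor $\beta$ is what handles a strong penalty. Shrinking the selection probabilities loses relevance linearly. For two units that the relaxation never selects together, it reduces the chance of selecting both faster than quadratically.

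The running time of Algorithm 1 is a polynomial of very high degree. For large $\kappa$, one semidefinite program with a matrix of order $|V|+1$ suffices.

**Algorithm 2** Damped Gaussian rounding (for large $\kappa$)

1. Set $\beta=2e\ln\kappa/\kappa$, $T=-\Phi^{-1}(\beta)$ and $\eta=1/T$.
2. Maximize $\tilde{\mathbb E}f$ over the depth-0 relaxation, with the added constraints $\sum_jc_jy_{ij}\le Bx_i$ for all $i$.
3. Draw jointly normal standard variables $Z_i$ with correlations $(1-\eta)\rho_{ij}$ for $i\ne j$. Let $S=\{i:c_i\le B/2,\ Z_i\le\Phi^{-1}(\beta x_i)\}$.
4. Return the best feasible set among $S$ and the singletons.

### 4.1 Analysis of performance guarantee

All guarantees hold in expectation, and every output is feasible.

**Theorem 1.** *Fix $\kappa,\varepsilon>0$. With suitable parameters, Algorithm 1 runs in polynomial time and has approximation factor*

*(i) $\alpha(\kappa)-\varepsilon$ if $\kappa\le2$;*

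*(ii) $\frac{27}{32}\alpha(\kappa)-\varepsilon$ if $\kappa>2$.*

*(iii) As $\kappa\to\infty$, we have $\alpha(\kappa)=(e+o(1))\ln\kappa/\kappa$, and Algorithm 2 has approximation factor $(1-o(1))\alpha(\kappa)$.*

For objectives with a penalty, it is also customary to approximate the benefit and charge the penalty in full (Harshaw et al., 2019). In this form the coefficient $\alpha(\kappa)$ is attained for every $\lambda\ge0$.

**Theorem 2.** *Fix $\lambda\ge0$ and $\varepsilon>0$. With suitable parameters, Algorithm 1 returns in polynomial time a set $S$ such that, for every feasible $O$,*
$$\mathbb Ef(S)\ge\alpha(\kappa)\,\mathrm{rel}(O)-\lambda\,\mathrm{red}(O)-\varepsilon\,\mathrm{OPT}.$$

**Theorem 3.** *Assume the Unique Games Conjecture (Khot, 2002). For all $\kappa,\varepsilon>0$, it is NP-hard to distinguish between the following cases:*

- *some feasible $O$ has $\mathrm{rel}(O)\ge1-\varepsilon$ and $\mathrm{red}(O)\le\varepsilon$;*
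- *$\mathrm{OPT}\le\alpha(\kappa)+\varepsilon$.*

*This holds even with $a=0$, unit costs, and weights proportional to cosine similarities of nonnegative vectors.*

Thus, under the conjecture and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no approximation factor above $\alpha(\kappa)$ is possible. Nor can the coefficient in Theorem 2 be raised, even if $\lambda\,\mathrm{red}(O)$ is replaced by any larger constant multiple of $\mathrm{red}(O)$. A proof of the conjecture has recently been announced (OpenAI, 2026).

The algorithm and the hardness result meet because of the following inequality. It says that the worst case for rounding is a pair of equally likely, mutually exclusive units.

**Theorem 4.** *For every $\beta\in(0,1]$ and every pair,*
$$\Gamma_\rho(\beta x,\beta x')\le\beta y+\gamma(\beta)\Pr[X\ne X']=\gamma\cdot(x+x')+my.$$

*Proofs.* See Appendix. □

### 4.2 Related work

For monotone objectives, the exact factor of the unscaled algorithm of Lin and Bilmes is about $0.42944$ (Baliga et al., 2026). Curvature $\kappa\le1$ permits $1-\kappa/e-\varepsilon$ (Sviridenko et al., 2017), also under a budget (Yoshida, 2016).

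Beyond monotonicity, Mualem and Feldman (2022) treat nonnegative, partially monotone functions, and Harshaw et al. (2019) treat modular penalties. Chen and Kuhnle (2026) allow negative values. Under a cardinality constraint they obtain $(1-e^{-c})/c$, where $c\ge1$ is a curvature measured along the greedy trajectory. For the graph objective they bound this curvature in advance when $\kappa\le2$.

The closest earlier results concern $\kappa=1$ and $\kappa=2$ with unit costs. The rounding of Raghavendra and Tan (2012) gives factors numerically estimated as $0.929$ and $0.858$. Manurangsi (2019) and Makarychev et al. (2025) extend it to small cardinalities. Austrin and Stanković (2019), building on Austrin et al. (2011), prove hardness bounds that match these factors numerically, by minimizing the same expressions over a smaller domain. Theorem 4 at $\beta=1$ proves that the minima coincide.

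Several of our tools come from this line of work. The graph in our hardness proof is that of Austrin et al. (2011) and Austrin and Stanković (2019). Conditioning is due to Barak et al. (2011) and Raghavendra and Tan (2012). Rounding with altered marginals appears in Austrin et al. (2016), logarithmic gains from high thresholds in Halperin (2002), and damping in Zwick (1999). What is new here is the analysis at all curvatures and with arbitrary costs, including Theorem 4, the saddle point of Lemma 3, and the sharp asymptotic factor.

## 5 Comparison with Greedy Selection

Let $\lambda>0$. Take the complete tripartite graph with unit weights, unit costs and budget $n$. Its parts have sizes $n$, $n$ and $s=\lfloor n/(\kappa-1)\rfloor+1$, so $s<n$ for large $n$.

For every cost exponent, the greedy algorithm of Lin and Bilmes first takes the whole small part, gaining $2n$ per unit. Every other unit then has gain $n+s-\kappa s<0$, so the algorithm ends with value $2ns$. A large part has value $n(n+s)$. The ratio tends to $2/\kappa=1/(1+\lambda)$, which is smaller than the factor of Theorem 1 by $\Theta(\log\lambda)$.

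At $\lambda=4$ this bounds the greedy factor by $0.2$. Numerically $\alpha(10)\approx0.46$, so Theorem 1 guarantees about $0.39$. No numerical estimate is used in our proofs. These are worst-case statements, and we make no claim about ROUGE scores.

## 6 Appendix

Let $M(t)=\phi(t)/\Phi(t)$, which is decreasing, and let $R(\tau)=1/M(-\tau)$.

**Lemma 1.** *(a) For $\tau>0$, $R(\tau)/\tau=\mathbb E[1/(\tau^2+Z^2)]$. Hence $\tau R(\tau)$ is increasing, and $M(\nu t)\ge\nu M(t)$ for all real $t$ and $0<\nu\le1$.*

*(b) (Sampford, 1953.) For $\tau>0$ and $p=\Phi(-\tau)$, we have $2\tau p(1-p)>(1-2p)\phi(\tau)$. Consequently, $\phi(t)/\sigma(\Phi(t))$ decreases in $|t|$.*

*Proof.* (a) Both sides of the identity equal $\int_0^\infty e^{-s\tau^2}(1+2s)^{-1/2}ds$. The last claim follows from the monotonicity of $M$ when $t\ge0$, and from that of $\tau R(\tau)$ when $t<0$.

(b) Put $\psi=\Phi-\frac12$ and $J=\tau(\frac14-\psi^2)-\phi\psi$. Then $J''=\phi\cdot[(\tau^2-3)\psi+\tau\phi]$. The bracket vanishes at 0 and has the increasing derivative $2\tau\psi-2\phi$, so it is first negative and then positive. Since $J'(0)>0=J'(\infty)$, the function $J'$ is first positive and then negative. As $J(0)=J(\infty)=0$, we get $J>0$. The consequence follows by logarithmic differentiation. □

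For the next lemma and the proof of Theorem 4, consider a pair with
$$0<x'\le x,\qquad x+x'\le1,\qquad \rho=-\omega\in(-1,0). \tag{7}$$
Put $p=\beta x$ and $p'=\beta x'$, and use $t,t',\nu,z,z'$ from Section 2. Then $t'\le-|t|$ and $z\le\min(0,z')$. Write $A=\Phi(z)$, $A'=\Phi(z')$, $\sigma=\sigma(x)$ and $\sigma'=\sigma(x')$.

Let $u(\xi)=(1-2\xi)/(2\sigma(\xi))$, and write $u=u(x)$ and $u'=u(x')$, so that $u'\ge|u|$. The partial derivatives of $y=xx'-\omega\sigma\sigma'$ are
$$y_x=x'-\omega\sigma'u=\tfrac12-\sigma'(u'+\omega u),\qquad y_{x'}=\tfrac12-\sigma(u+\omega u'). \tag{8}$$

**Lemma 2.** *Under (7), if $t>0$ then $A\le y_x<\frac12$.*

*Proof.* Here $x\ge p>\frac12$, so $u'\ge-u>0$, and (8) gives $y_x<\frac12$.

Let $\Delta=t'^2-t^2\ge0$ and $v_0=\max(0,t+\omega t')$. Since $z^2=\Delta+z'^2$ and $v_0\le|z'|$, we have $A\le\Phi(-\sqrt{\Delta+v_0^2})$. Therefore
$$A-p'\le\int_{v_0}^t\phi\big(\sqrt{\Delta+v^2}\big)\frac{v\,dv}{\sqrt{\Delta+v^2}}\le e^{-\Delta/2}\,\frac{t}{|t'|}\cdot\frac{t-v_0}{t}\,\big(p-\tfrac12\big)\le\omega e^{-\Delta/2}\big(p-\tfrac12\big).$$
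The middle step uses that $\phi$ decreases on $[0,t]$.

By Lemma 1(b), $e^{-\Delta/2}=\phi(t')/\phi(t)\le\sigma(p')/\sigma(p)$. Also $p'\le x'$, $\sigma(p')\le\sigma'$ and $(p-\frac12)/\sigma(p)\le-u$. Thus $A\le x'-\omega\sigma'u=y_x$. □

We can now prove Theorem 4.

*Proof.* By symmetry assume $x'\le x$.

**Nonnegative correlation.** For $\rho\ge0$ and $0\le s\le1$ we claim
$$sxx'+\rho\sqrt{xx'(1-sx)(1-sx')}\le y. \tag{9}$$
This is clear if $\rho=0$. Otherwise the left side is concave in $s$ and equals $y$ at $s=1$. Its derivative there is
$$xx'-(y-xx')\,\frac{x(1-x')+x'(1-x)}{2(1-x)(1-x')}.$$
This is nonnegative because $y-xx'\le x'(1-x)\le x(1-x')$, which proves (9). Taking $s=\beta$ and using (3) gives $\Gamma_\rho(\beta x,\beta x')\le\beta y$.

**Reduction to $x+x'\le1$.** Let $\rho<0$ and $\delta=x+x'-1>0$. The pair $(1-X',1-X)$ has the same correlation, and its values of $x,x',y$ are all smaller by $\delta$. Passing to it lowers the right side of the theorem by $\beta\delta$.

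By (1), the function $g(s)=\Gamma_\rho(\beta x+s,\beta x'+s)$ is convex, and by continuity this includes $\rho=-1$. With $s_0=(1-\beta)/2$, the left side is therefore lowered by
$$g(0)-g(-\beta\delta)\le g(s_0)-g(s_0-\beta\delta)=\beta\delta.$$
The equality is the identity $\Gamma_\rho(p,p')=\Gamma_\rho(1-p',1-p)+p+p'-1$. So this replacement does not decrease the excess of the left side over the right.

**A maximal violation.** Suppose the theorem fails. Then
$$\Psi(x,x',\omega)=\Gamma_{-\omega}(\beta x,\beta x')-\gamma\cdot(x+x')-my$$
has a positive maximum on the compact set given by $0\le x'\le x$, $x+x'\le1$, $0\le\omega\le1$ and $y\ge0$. The term $\Gamma$ vanishes if $x'=0$ or $\omega=1$, and $\omega=0$ was treated above. So a maximizer satisfies (7). By the reduction, it maximizes $\Psi$ among all negatively correlated pairs.

**Case 1: $y>0$.** All four outcomes of the pair have positive probability, so this is an unconstrained local maximum. By (1) and $m=\beta-2\gamma$, stationarity gives
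$$\beta(\tfrac12-A)=m(\tfrac12-y_x),\qquad \beta(\tfrac12-A')=m(\tfrac12-y_{x'}),\qquad \phi(t')\phi(z')=\nu m\sigma\sigma'. \tag{10}$$

*Case 1.1: $t>0$.* Since $m<\beta$, Lemma 2 contradicts the first equation.

*Case 1.2: $t\le0$ and $t'<0$.* Now $\frac12-A'\ge|z'|\phi(z')$. Put $K(\xi)=\beta\sigma(\xi)/\phi(\Phi^{-1}(\beta\xi))$. The last two equations of (10), together with (8), give
$$K(x')\,(|t|+\omega|t'|)\le u+\omega u'. \tag{11}$$
For $\xi\in[x',x]$, write $\beta\xi=\Phi(-\tau)$ with $\tau\ge0$. By Lemma 1(b),
$$\frac{2\tau\beta\xi}{\phi(\tau)}\ge\frac{1-2\beta\xi}{1-\beta\xi}\ge\frac{1-2\xi}{1-\xi}.$$
That is, $\tau K(\xi)\ge u(\xi)$, strictly if $\tau>0$. It follows that
$$\frac{d}{d\xi}\ln K(\xi)=\frac{u(\xi)-\tau K(\xi)}{\sigma(\xi)}\le0.$$
Hence $K(x')|t|\ge K(x)|t|\ge u$ and $K(x')|t'|>u'$, contradicting (11).

*Case 1.3: $t=t'=0$.* Then $\beta=1$ and $x=x'=\frac12$, and (10) gives $m=2/(\pi\nu)$. Along $x=x'$ with $\omega$ fixed, the second derivative of $\Psi$ is
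$$\frac{2(1+\omega)}{\nu}-2(1+\omega)m=\frac{2(1+\omega)}{\nu}\Big(1-\frac2\pi\Big)>0.$$
This is impossible at a maximum.

**Case 2: $y=0$.** Now $\omega^2=xx'/((1-x)(1-x'))$, so $x+x'<1$. If $x=x'$, then $\Psi\le0$ by (5). Thus $x>x'$ and $\sigma>\sigma'$.

Move $(x,x')$ with velocity $(-\sigma^2,\sigma'^2)$. This preserves the product of the odds, so $y$ stays zero with $\omega$ fixed. The rate of change of $\Psi$ is
$$\beta(\sigma'^2A'-\sigma^2A)+\gamma\cdot(\sigma^2-\sigma'^2).$$
For a contradiction it suffices to show $\sigma^2A\le\sigma'^2A'$.

*Case 2.1: $z'>0$.* Then $t>0$, and Lemma 2 gives
$$\sigma^2A\le\sigma^2y_x=xx'/2\le\sigma'^2/2\le\sigma'^2A'.$$

*Case 2.2: $z'\le0$.* We have $z=\nu t'+\omega z'\le\nu t'$ and $z'=\nu t+\omega z\le\nu t$. Let $\ell$ be the affine map with $\ell(t')=z$ and $\ell(t)=z'$. It has slope $(1-\omega)/\nu$ and satisfies $\ell(v)\le\nu v$ on $[t',t]$. By Lemma 1(a),
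$$\ln\frac{A'}{A}=\frac{1-\omega}{\nu}\int_{t'}^tM(\ell(v))\,dv\ge(1-\omega)\int_{t'}^tM(v)\,dv=(1-\omega)\ln\frac{x}{x'}.$$
Write $x/x'=e^{2r}$ and $(1-x')/(1-x)=e^{2s}$, so that $r>s>0$. Then $\omega=\sinh s/\sinh r$, which is at most $s/r$ by convexity. Hence $\ln(A'/A)\ge2r-2s=\ln(\sigma^2/\sigma'^2)$. □

Next we show that a single value of $q$ is hard for all $\beta$ at once. Put $F(\beta,q)=\beta-\kappa G_q(\beta q)/(2q)$. It extends continuously to $[0,1]\times[0,\frac12]$, with $F(\beta,0)=F(\beta,\frac12)=\beta$.

**Lemma 3.** *There is $q^*\in(0,\frac12)$ such that $F(\beta,q^*)\le\alpha(\kappa)$ for all $\beta\in[0,1]$.*

*Proof.* We first show that for fixed $\beta>0$ the maximizer in the definition of $\gamma(\beta)$ is unique. For $0<q<\frac12$, put
$$\delta=1-2q,\quad k=\delta^{-1/2},\quad \omega=\frac{q}{1-q},\quad \beta q=\Phi(-T),\quad G=G_q(\beta q).$$
By (1), (2) and integration by parts,
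$$q\frac{dG}{dq}-G=2k\int_T^\infty\phi(k\tau)\Phi(-\tau)\,d\tau-\omega k\,\phi(T)\phi(kT).$$
Substituting $\tau^2=T^2+(1-\omega)v$ turns this into $\omega k\,\phi(T)\phi(kT)\,(\Lambda(q)-1)$, where
$$\Lambda(q)=\int_0^\infty\frac{e^{-v}\,dv}{(q/\delta)\,H(T^2+(1-\omega)v)},\qquad H(s)=\frac{\sqrt s}{R(\sqrt s)}.$$
It suffices to show that $\Lambda$ is strictly decreasing.

By Lemma 1(a), $H(s)=1/\mathbb E[(s+Z^2)^{-1}]$. This function is increasing, and it is concave by Cauchy–Schwarz. Hence $H(s)/H'(s)-s$ is nondecreasing. For fixed $v$ and $s=T^2+(1-\omega)v$,
$$\frac{\delta^2}{H'(s)}\,\frac{d}{dq}\Big[\frac q\delta H(s)\Big]=\frac{H(s)}{H'(s)}-\omega(s-T^2)-2\delta TR(T)\ge\frac{H(T^2)}{H'(T^2)}-2\delta TR(T).$$
From $R'(T)=TR(T)-1$ we get
$$\frac{H(T^2)}{H'(T^2)}=\frac{2T^2R(T)}{T+(1-T^2)R(T)}.$$
As $R(T)=\beta q/\phi(T)$, the lower bound above is positive exactly when $2T\phi(T)>\beta\delta(1-T^2)$. This is clear for $T\ge1$. For $T<1$ it follows from $\beta\delta\le1-2\beta q\le2T\phi(0)$ and $\phi(0)(1-T^2)<\phi(T)$. Uniqueness follows.

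Now let $\beta^*$ attain $\alpha=\alpha(\kappa)$, and let $q^*$ be the unique minimizer of $F(\beta^*,\cdot)$. Given $\beta$, let $\beta_n=(1-\frac1n)\beta^*+\frac1n\beta$, and let $q_n$ minimize $F(\beta_n,\cdot)$. By (2), $F$ is concave in $\beta$, so
$$\alpha\ge F(\beta_n,q_n)\ge(1-\tfrac1n)\alpha+\tfrac1nF(\beta,q_n).$$
Thus $F(\beta,q_n)\le\alpha$. By uniqueness $q_n\to q^*$, and the lemma follows. □

**Lemma 4.** *For every feasible $O$, the output of Algorithm 1 has expected value at least $h(O)-O_\kappa(\eta)\,\mathrm{OPT}$.*

*Proof.* Put $\bar\kappa=\max(1,\kappa)$ and $C=4\bar\kappa\,\mathrm{OPT}$. We first show that
$$x\in[0,1]^V,\quad \textstyle\sum_ic_ix_i\le B\quad\Longrightarrow\quad\sum_ib_ix_i\le C. \tag{12}$$
The fractional knapsack bound gives a feasible $Q$ with $2b(Q)\ge\sum_ib_ix_i$. Keep each unit of $Q$ independently with probability $1/\bar\kappa$. Since $W(Q)\le b(Q)/2$, the expected value is at least $b(Q)/(2\bar\kappa)$. This proves (12).

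If $|O|\le N$, all subsets of $O$ are listed. Keeping each unit of $O$ independently with probability $\theta\beta$ gives expected value at least $h(O)$, because $\gamma\,d(O)+mW(O)\ge\beta W(O)$.

Otherwise, consider the iteration in which $P$ consists of the $N$ costliest units of $O$. After step (a), $O$ still fits, and all allowed costs are at most $B/N$. Every set or fractional vector that fits the new budget also fits the old one, so (12) still applies. Scale the new budget to 1.

*Conditioning.* Each step in (c) raises $\sum_ic_ix_i^2\in[0,1]$ in expectation by $\sum_ic_i\sigma(x_i)^2\rho_{ij}^2>\eta^{12}$. The expected number of steps is therefore at most $\eta^{-12}$, and $P$ is abandoned with probability at most $\eta$. The value $\tilde{\mathbb E}h$ is a martingale that starts at $h(O)$ or more and never exceeds $C$. So abandonment loses at most $\eta C$.

*Value.* Apply Theorem 4 to each edge. On an edge with an end outside $U$, apply it to the independent pair with the same means, and use
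$$x_ix_j-y_{ij}\le\min\{x_ix_j,\,(1-x_i)(1-x_j)\}\le2\eta(x_i+x_j).$$
By (12), the set $S$ of step (e) satisfies $\mathbb Ef(S)\ge\tilde{\mathbb E}h-(1+2\kappa)\eta C$.

*Budget.* We have $\mathbb Ec(S)\le1-\eta$ and $c(U)\le1/\eta$, and $\sigma(x_i)^2\ge\eta/2$ on $U$. The stopping rule and Cauchy–Schwarz give $\sum_{i\in U}c_i|\rho_{ij}|\le\sqrt2\,\eta^5$ for each $j$. By (3),
$$\operatorname{Var}c(S)\le1/N+\sqrt2\,\eta^4\le3\eta^4.$$
It follows that
$$\mathbb E\big[c(S)\mathbf 1_{c(S)>1}\big]\le(\eta^{-2}+\eta^{-1})\operatorname{Var}c(S)\le6\eta^2.$$
When $c(S)>1$, (12) gives $f(S)\le b(S)\le C\,c(S)$. Since $\emptyset$ is listed, discarding these outcomes loses at most $6\eta^2C$. □

Theorem 2 and the first two parts of Theorem 1 now follow.

*Proof.* Let $\beta$ attain $\alpha=\alpha(\kappa)$, and take $\eta$ small. For $\theta=1$, substituting in (6) gives
$$h(O)=(\beta-\alpha)\,a(O)+\alpha\,\mathrm{rel}(O)-\beta\lambda\,\mathrm{red}(O).$$
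Since $\alpha\le\beta\le1$, Lemma 4 gives Theorem 2 when $\lambda\ge0$, and Theorem 1(i) when $\lambda\le0$.

For $\lambda>0$, take $\theta=\beta/(\beta+2\lambda\gamma)$. Then $\theta\beta-\kappa\theta^2\gamma=\theta^2m$, and $d\le b$ gives $h\ge\theta^2mf$. Put $g=2\lambda\gamma/m$. Then $\alpha=m(1-g)$, so $0<g<1$, and $\theta\ge1/(1+g)$. Hence
$$\frac{\theta^2m}{\alpha}\ge\frac1{(1+g)^2(1-g)}\ge\frac{27}{32},$$
which proves Theorem 1(ii). □

For Algorithm 2 we need a damped version of Theorem 4.

**Lemma 5.** *Let $\beta=\Phi(-T)$ with $T>0$, and let $0<\eta<1$. Put*
$$\tilde\gamma=\frac{\beta^2}{2e(1-\eta)^2T^2},\qquad \zeta=\frac\beta\eta+2\Phi\big(-T\sqrt{\eta/2}\big).$$
*Then every pair satisfies*
$$\Gamma_{(1-\eta)\rho}(\beta x,\beta x')\le\min\{\beta^2xx',\ \tilde\gamma\cdot(x+x')\}+\zeta\beta y.$$

*Proof.* Write $p=\beta x$ and $p'=\beta x'$. If $\rho\ge0$, the Hermite expansion, Cauchy–Schwarz and (2) bound the left side by
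$$pp'+\rho\sqrt{\Gamma_{1-\eta}(p,p)\,\Gamma_{1-\eta}(p',p')}\le\beta^2xx'+2\beta\,\Phi\big(-T\sqrt{\eta/2}\big)\,\rho\sqrt{xx'}.$$
This is at most $\zeta\beta y$, because $xx'\le y$ and, by (9) at $s=0$, $\rho\sqrt{xx'}\le y$.

If $\rho<0$, the left side is at most $\beta^2xx'$. That is at most $\zeta\beta y$ unless $y<\eta xx'$. In the remaining case put $s=\sqrt{xx'}$. Then $\omega:=(1-\eta)|\rho|\ge(1-\eta)^2s$. Since $t,t'\le-T$ and $\partial_p\Gamma_{-\omega}$ increases in $p$,
$$\Gamma_{-\omega}(p,p')\le p\,\Phi(t'+\omega t)\le pp'e^{-\omega T^2}\le\beta^2s^2e^{-(1-\eta)^2sT^2}\le2\tilde\gamma s\le\tilde\gamma\cdot(x+x').\qquad\square$$

We turn to Theorem 1(iii).

*Proof.* With the parameters of Algorithm 2, we have $T^2=(2+o(1))\ln\kappa$, $\zeta=o(1)$ and $\kappa\tilde\gamma=(\frac12+o(1))\beta$. We show that the algorithm has factor $(\frac12-o(1))\beta$. We may assume $\max_ib_i\le\beta\,\mathrm{OPT}$, since otherwise a singleton suffices.

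Put $L=\sum_ib_ix_i$ and $Q=\kappa\sum_{i<j}w_{ij}y_{ij}$, so that $L-Q\ge\mathrm{OPT}$. The units costing more than $B/2$ have total $x$-mass at most 2, so they contribute at most $2\beta L$ to $L$. For any other unit $i$, Markov's inequality, Lemma 5 and the budget constraints give
$$\Pr[i\in S,\ c(S)>B]\le\frac2B\sum_{j\ne i}c_j\Pr[i,j\in S]\le2(\beta+\zeta)\,\beta x_i.$$
Using Lemma 5 again for the penalty,
$$\mathbb E\big[f(S)\mathbf 1_{c(S)\le B}\big]\ge(1-o(1))\beta L-\kappa\tilde\gamma L-\zeta\beta Q\ge(\tfrac12-o(1))\,\beta\,(L-Q).$$

It remains to estimate $\alpha(\kappa)$. Lemma 5 with $y=0$, and the monotonicity of $\Gamma$ in $\rho$, give $\gamma(\beta)\le\tilde\gamma$. Hence $\alpha(\kappa)\ge(e-o(1))\ln\kappa/\kappa$.

For the reverse bound, let $q=1/(2\ln\kappa)$ and $k=(1-2q)^{-1/2}$. If $v=\Phi(-\tau)$ with $\tau>0$, then Lemma 1(a) and $v\le e^{-\tau^2/2}$ give
$$\Phi(-k\tau)\ge\frac vk\,e^{-(k^2-1)\tau^2/2}\ge\frac{v^{k^2}}{k}.$$
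By (2) and (5),
$$\alpha(\kappa)\le\frac1q\max_{p\ge0}\Big(p-\frac{\kappa\,p^{k^2+1}}{k(k^2+1)}\Big)=\frac{(k/\kappa)^{1-2q}}{2q(1-q)}=(e+o(1))\frac{\ln\kappa}{\kappa}.\qquad\square$$

Finally we prove Theorem 3.

*Proof.* We use Theorem 3.1 of Austrin and Stanković (2019) with $\rho=-q/(1-q)$. For $q\in(0,\frac12)$ and $\eta>0$, it reduces Unique Games to a weighted graph. View this graph as a symmetric distribution on ordered pairs of vertices, with marginal $\mu$. Let $E(I)$ be the probability that both ends lie in $I$. The two cases are as follows.

- *Yes:* some set $I$ has $\mu(I)=q$ and $E(I)\le\eta$.
- *No:* every set $I$ has $E(I)\ge G_q(\mu(I))-\eta$.

We need two features of the construction. First, a vertex consists of a uniformly weighted Unique Games vertex and a $q$-biased string of length $L$, the constant alphabet size. So for rational $q$, the values of $\mu$ have a polynomially bounded common denominator $n$.

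Second, the strings at the ends of an edge consist, up to permutations, of $L$ independent pairs of correlation $\rho$. A loop requires equal Hamming weights, which has probability $O_q(L^{-1/2})$. Enlarging the alphabet by a dummy coordinate if necessary, we may assume that loops have total probability at most $\eta$.

By Lemma 3 and continuity, choose a rational $q$ with $\max_\beta F(\beta,q)\le\alpha(\kappa)+\varepsilon/2$. Replace each vertex $v$ by $\mu(v)n$ copies, and replace each end of a random edge by an independent uniform copy. For distinct copies $i,j$, let $w_{ij}$ be the probability of $(i,j)$ divided by $q$. Use $a=0$, unit costs and budget $qn$.

In the Yes case, the copies of $I$ form a feasible set with $\mathrm{red}\le\eta/q$ and $\mathrm{rel}\ge1-2\eta/q$.

In the No case, let $|S|=\beta qn$ with $\beta\le1$. Form a random set $I$ by including each $v$ independently, with probability equal to the fraction of its copies in $S$. Since $G_q$ is convex,
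$$q\cdot\mathrm{red}(S)\ge\mathbb E[E(I)]-\eta\ge G_q(\beta q)-2\eta.$$
Also $d(S)\le\beta$. Therefore
$$f(S)=d(S)-\tfrac\kappa2\,\mathrm{red}(S)\le F(\beta,q)+\kappa\eta/q.$$
Taking $\eta$ small gives the stated gap.

For cosine similarities, scale $w$ so that every $d_i\le1$. Give unit $i$ the entry $\sqrt{w_{ij}}$ in a coordinate indexed by $\{i,j\}$, and the entry $\sqrt{1-d_i}$ in a private coordinate. These are nonnegative unit vectors with inner products $w_{ij}$. □
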